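\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[square, sort, numbers]{natbib}
\usepackage{amsmath, amssymb, amsthm, bm}

\newtheorem*{thm}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\thLS}{\bm{\theta}_{\mathrm{LS}}}
\newcommand{\bLS}{b_{\mathrm{LS}}}

\begin{document}
\title{LS-SVR as a Bayesian RBF network by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mesquita, Freitas, Gomes and Mattos that Least Squares Support Vector Regression (LS-SVR) is a limit of maximum a posteriori (MAP) estimates in Bayesian Radial Basis Function (RBF) networks. Completing one square turns the negative log-posterior into the squared residual of the LS-SVR system plus a vanishing penalty on the bias. Evaluating it at the LS-SVR solution then proves the theorem. No posterior covariance, product of block matrices or matrix inversion identity is needed. The same expression gives the exact gap between the two estimates in a few more lines.
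\end{abstract}

\section{Introduction}

Support Vector Machines (SVMs) fit nonlinear functions by working linearly in the feature space of a kernel \cite{vapnik,scholkopf}. Their least squares variant \cite{suykens1999}, known as LS-SVR in the regression setting \cite{suykens2002}, is trained by solving a single linear system.

Several Bayesian readings of these methods are available. Without its bias term, LS-SVR is kernel ridge regression \cite{saunders}, whose predictor is the posterior mean of a Gaussian process \cite{rasmussen}. In \cite{gestel}, Bayesian inference is developed for the primal weights and the bias of the least squares classifier. Mesquita, Freitas, Gomes and Mattos \cite{mesquita} work with the dual variables instead. They define a family of Bayesian RBF networks indexed by $\epsilon>0$ and prove that its MAP estimates tend to the LS-SVR parameters as $\epsilon\to0$.

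The proof in \cite{mesquita} is the closest work to ours and the only earlier proof of this theorem that we know. It writes down the posterior mean and covariance, expands two products of block matrices to relate them to the LS-SVR system, inverts a rank-one update by the Sherman--Morrison identity, and takes a limit in the resulting formula. Also related is \cite{lucassen}, where the residuals of the LS-SVR system are assumed to be Gaussian and the dual variables receive an isotropic prior. That is a different model, in which a penalized residual is the starting point.

In the present work we obtain a penalized residual directly from the model of \cite{mesquita}, by observing that the prior supplies the terms that complete the square in the likelihood. We then compare the value of this objective at its minimizer with its value at the exact solution. This comparison is a standard device from Tikhonov regularization \cite{engl}, and here it takes one line.

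We first fix notation for the two models and give the proof. We then compare it with the original argument, explain how the prior must be read for small $\epsilon$, and close with an example.

\section{Preliminaries}

Throughout, the dataset $\mathcal{D}$ consists of $N\geq1$ pairs $(\bm{x}_i,y_i)\in\mathbb{R}^D\times\mathbb{R}$, with repeated inputs allowed. The kernel is $k(\bm{x},\bm{x}')=\exp\{-c^2\|\bm{x}-\bm{x}'\|^2\}$, whose matrix $\Omega_{i,j}=k(\bm{x}_i,\bm{x}_j)$ is symmetric and positive semidefinite \cite{scholkopf}. We write $\bm{y}$ for the vector of outputs, $\one$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Both models predict with
\begin{equation}\label{eq:predictor}
f_{\btheta}(\bm{x})=b+\sum_{i=1}^N\alpha_i k(\bm{x},\bm{x}_i),
\qquad
\btheta=\begin{bmatrix}b\\ \balpha\end{bmatrix}\in\mathbb{R}^{N+1}.
\end{equation}

\subsection{LS-SVR in a nutshell}

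Fix a regularization parameter $\gamma>0$ and put $\lambda=\gamma^{-1}$. The LS-SVR estimate $\thLS$, whose bias we call $\bLS$, is the solution of \cite{suykens2002}
\begin{equation}\label{eq:system}
\Psi\btheta=\bm{z},
\qquad\text{where }
\Psi=\begin{bmatrix}0&\one^\top\\ \one&\Omega+\lambda I\end{bmatrix},
\quad
\bm{z}=\begin{bmatrix}0\\ \bm{y}\end{bmatrix}.
\end{equation}
It is well defined because $\Psi$ is invertible. Indeed, $\Psi\btheta=\bm{0}$ means that $\one^\top\balpha=0$ and $b\one+(\Omega+\lambda I)\balpha=\bm{0}$. Multiplying the second equation by $\balpha^\top$ gives $\balpha^\top(\Omega+\lambda I)\balpha=0$, so $\balpha=\bm{0}$ and then $b=0$.

\subsection{RBF networks in a nutshell}

Eq.~\eqref{eq:predictor} is also the output of an RBF network with one hidden unit centered at each training input. Its residuals on the training set form the vector
\[
\bm{r}=b\one+\Omega\balpha-\bm{y}.
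\]
With independent Gaussian noise of unit variance and a prior density $p(\btheta)$, Bayes' rule reads
\begin{equation}\label{eq:bayes}
p(\btheta\,|\,\mathcal{D})\propto\exp\{-\tfrac12\|\bm{r}\|^2\}\,p(\btheta).
\end{equation}
A MAP estimate is a maximizer of this function.

\section{Main result}\label{sec:main}

We begin with the model introduced in \cite{mesquita}.

\begin{definition}[Bayesian $\epsilon$-LS-SVR \cite{mesquita}]
For $\epsilon>0$, the Bayesian $\epsilon$-LS-SVR is the network of Eq.~\eqref{eq:bayes} with the prior
\begin{equation}\label{eq:prior}
p(\btheta)\propto\exp\{-\tfrac12\btheta^\top P\btheta+\lambda\balpha^\top\bm{y}\},
\qquad
P=\begin{bmatrix}
\epsilon&\lambda\one^\top\\
\lambda\one&\one\one^\top+2\lambda\Omega+\lambda^2I
\end{bmatrix}.
\end{equation}
\end{definition}

In \cite{mesquita} the prior is written as $\mathcal{N}(\mu,\Sigma)$, with $\Sigma^{-1}=P$ and $\mu=\lambda\Sigma\bm{z}$. Eq.~\eqref{eq:prior} is that density with the factors not depending on $\btheta$ omitted. In this form it is meaningful for every $\epsilon>0$, possibly as an improper prior (see Section~\ref{sec:discussion}).

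\begin{lemma}
The posterior of the Bayesian $\epsilon$-LS-SVR is proportional to $\exp\{-\frac12E(\btheta)\}$, where
\[
E(\btheta)=\|\Psi(\btheta-\thLS)\|^2+\epsilon b^2 .
\]
\end{lemma}

\begin{proof}
Add the exponents in Eqs.~\eqref{eq:bayes} and \eqref{eq:prior}, multiply by $-2$, and collect powers of $\lambda$:
\begin{align*}
&\|\bm{r}\|^2+\btheta^\top P\btheta-2\lambda\balpha^\top\bm{y}\\
&\quad=\|\bm{r}\|^2
+2\lambda\balpha^\top\underbrace{(b\one+\Omega\balpha-\bm{y})}_{\bm{r}}
+\lambda^2\|\balpha\|^2+(\one^\top\balpha)^2+\epsilon b^2\\
&\quad=\|\bm{r}+\lambda\balpha\|^2+(\one^\top\balpha)^2+\epsilon b^2 .
\end{align*}
By Eq.~\eqref{eq:system}, $\one^\top\balpha$ and $\bm{r}+\lambda\balpha$ are the two blocks of $\Psi\btheta-\bm{z}=\Psi(\btheta-\thLS)$.
\end{proof}

The theorem of \cite{mesquita} now follows by evaluating $E$ at $\thLS$.

\begin{thm}
Fix the dataset and the hyperparameters $\gamma$ and $c$. For every $\epsilon>0$, the Bayesian $\epsilon$-LS-SVR has a unique MAP estimate $\mu^\star_\epsilon$, and $\mu^\star_\epsilon\to\thLS$ as $\epsilon\to0^+$.
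\end{thm}

\begin{proof}
Since $\Psi$ is invertible, the quadratic function $E$ has a positive definite quadratic part. It therefore has a unique minimizer, which by the Lemma is the MAP estimate $\mu^\star_\epsilon$. Thus
\begin{equation}\label{eq:compare}
\|\Psi(\mu^\star_\epsilon-\thLS)\|^2\;\leq\;E(\mu^\star_\epsilon)\;\leq\;E(\thLS)\;=\;\epsilon\,\bLS^2 .
\end{equation}
Neither $\bLS$ nor the invertible matrix $\Psi$ depends on $\epsilon$, so $\mu^\star_\epsilon\to\thLS$.
\end{proof}

This completes the proof of the main result. We also recover the other two statements of \cite{mesquita}, namely the convergence of the predictions and the exact gap. Neither was used above.

\begin{corol}
As $\epsilon\to0^+$, $f_{\mu^\star_\epsilon}\to f_{\thLS}$ uniformly on $\mathbb{R}^D$.
\end{corol}

\begin{proof}
Since $|k|\leq1$, Eq.~\eqref{eq:predictor} and the Cauchy--Schwarz inequality give
$|f_{\mu^\star_\epsilon}(\bm{x})-f_{\thLS}(\bm{x})|\leq\sqrt{N+1}\,\|\mu^\star_\epsilon-\thLS\|$ for all $\bm{x}$.
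\end{proof}

\begin{corol}\label{cor:gap}
Let $s_1=[1,0,\ldots,0]^\top\in\mathbb{R}^{N+1}$ and $\bm{v}=\Psi^{-1}s_1$. For every $\epsilon>0$,
\[
\thLS-\mu^\star_\epsilon=\frac{\epsilon\,\bLS}{1+\epsilon\|\bm{v}\|^2}\,\Psi^{-1}\bm{v}.
\]
In particular, the gap is $O(\epsilon)$, and it is zero if and only if $\bLS=0$.
\end{corol}

\begin{proof}
Change variables to $\bm{u}=\Psi(\btheta-\thLS)$. As $\Psi$ is symmetric, $b=\bLS+\bm{v}^\top\bm{u}$, so $E=\|\bm{u}\|^2+\epsilon b^2$ has gradient $2(\bm{u}+\epsilon b\bm{v})$. At the minimizer, therefore, $\bm{u}=-\epsilon b\bm{v}$. This gives $b=\bLS-\epsilon b\|\bm{v}\|^2$, that is, $b=\bLS/(1+\epsilon\|\bm{v}\|^2)$. Finally, $\thLS-\mu^\star_\epsilon=-\Psi^{-1}\bm{u}=\epsilon b\,\Psi^{-1}\bm{v}$.
\end{proof}

To obtain the notation of the lemma in \cite{mesquita}, substitute $\bLS=s_1^\top\Psi^{-1}\bm{z}$, $\|\bm{v}\|^2=s_1^\top(\Psi^\top\Psi)^{-1}s_1$ and $\Psi^{-1}\bm{v}=(\Psi^\top\Psi)^{-1}s_1$.

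\section{Discussion and Limitations}\label{sec:discussion}

With $\Phi=[\,\one\;\;\Omega\,]$, the proof in \cite{mesquita} starts from the Gaussian conjugacy formula
\begin{equation}\label{eq:conjugacy}
\mu^\star_\epsilon=(P+\Phi^\top\Phi)^{-1}(\Phi^\top\bm{y}+\lambda\bm{z}).
\end{equation}
This is the stationary point of $\|\Phi\btheta-\bm{y}\|^2+\btheta^\top P\btheta-2\lambda\balpha^\top\bm{y}$, which is $E(\btheta)$, so the two proofs concern the same estimate. Block multiplication is then used in \cite{mesquita} to establish
\[
P+\Phi^\top\Phi=\Psi^\top\Psi+\epsilon s_1s_1^\top
\qquad\text{and}\qquad
\Phi^\top\bm{y}+\lambda\bm{z}=\Psi^\top\bm{z},
\]
after which the Sherman--Morrison identity is applied. One could replace that last step by the continuity of matrix inversion, but Eq.~\eqref{eq:conjugacy} and the block computations would remain. Our Lemma carries the same information as the two displayed identities. Its proof is shorter because $\|\bm{r}\|^2$ is never expanded, so the terms $N$, $\Omega\one$, $\Omega^2$ and $\Omega\bm{y}$, which would otherwise be computed on both sides and matched, never arise. Eq.~\eqref{eq:compare} then gives the limit without any formula for $\mu^\star_\epsilon$.

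The prior needs some care, whichever proof is used. Since $\Omega_{1,1}=1$, the leading $2\times2$ minor of $P$ equals $\epsilon(1+\lambda)^2-\lambda^2$. Hence, on every dataset, $P$ is indefinite whenever
\begin{equation}\label{eq:threshold}
\epsilon<(1+\gamma)^{-2}.
\end{equation}
In that range no Gaussian distribution has precision $P$, and the notation $\mathcal{N}(\mu,\Sigma)$ has to be understood as the improper density in Eq.~\eqref{eq:prior}. Our proof never normalizes the prior, and the Lemma shows that the posterior is a proper Gaussian for all $\epsilon>0$. We also note that the prior depends on the observed outputs. Both features belong to the model, and they limit its Bayesian interpretation without affecting the theorem.

Finally, the Lemma, the Theorem and Corollary~\ref{cor:gap} use only the symmetry of $\Omega$ and the invertibility of $\Psi$. They therefore hold for every positive semidefinite kernel.

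\section{Illustrative example}

The smallest case can be checked by hand. Take one observation $y$ and $\gamma=1$, so that $\thLS=[y,0]^\top$. The Lemma is then the identity
\[
(b+\alpha-y)^2+\epsilon b^2+2b\alpha+4\alpha^2-2\alpha y
=(b+2\alpha-y)^2+\alpha^2+\epsilon b^2 .
\]
The minimizer is
\[
\mu^\star_\epsilon=\frac{y}{1+5\epsilon}\begin{bmatrix}1\\ 2\epsilon\end{bmatrix},
\]
which tends to $\thLS$ and agrees with Corollary~\ref{cor:gap}, where $\bm{v}=[-2,1]^\top$ and $\Psi^{-1}\bm{v}=[5,-2]^\top$. Here $\det P=4\epsilon-1$, so $P$ is indefinite exactly in the range given by Eq.~\eqref{eq:threshold}.

\section{Conclusion}

We have reproved the limit theorem of \cite{mesquita} with one completed square and one comparison. The argument also explains the prior. Its terms in $\gamma^{-1}$ and $\gamma^{-2}$ turn the residuals of the network into those of the last $N$ LS-SVR equations, the term $\one\one^\top$ supplies the first equation, and $\epsilon$ adds a penalty on the bias. That penalty is the only difference between the two estimation problems.

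\end{document}
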